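# Adaptive Observers for Analytic Linear Time-Varying Descriptor Systems with an Underlying ODE: Necessary and Sufficient Conditions at Any Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when the state and the unknown constant parameters of a linear time-varying descriptor system can be estimated without differentiating the measurements. The coefficients are analytic and the system is assumed to have an underlying ordinary differential equation. This covers the Standard Canonical Form of any index, with changes of rank. We prove that a finite-dimensional observer (locally Lipschitz, measurable in time) that converges along all smooth solutions exists if and only if the system is detectable and satisfies an integral causality estimate. For the Standard Canonical Form we also give an explicit necessary and sufficient test for a smooth linear observer. An example shows that a nonlinear observer may exist when no linear one does.

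## I. Introduction

Circuits, constrained mechanisms and other interconnected systems are usually modeled by differential equations coupled with algebraic ones. The state of such a *descriptor system* may depend on derivatives of its input, which are not available in practice. It is therefore important to know when the state can be recovered by a *normal* observer, that is, by an ordinary differential equation (ODE) driven by the input and output alone.

For linear time-invariant (LTI) systems this is well understood. Hou and Müller [2] introduced causal observability, and Berger and Reis [3] characterized the existence of ODE observers. Jaiswal, Berger and Tomar [4] studied the estimation of part of the state. For linear time-varying (LTV) systems, observers based on completions [5] handle high index but in general need derivatives of the input. The minimax theory of [6] treats worst-case estimation on a finite horizon.

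The closest work is that of Ortega, Bobtsov, Castaños and Nikolaev [1], who apply the generalized parameter estimation-based observer (GPEBO) of [7], [8]. Their main result [1, Proposition 1] gives an exponentially convergent adaptive observer for semi-explicit systems under two sufficient conditions: impulse observability and interval excitation. For higher-index systems in the Standard Canonical Form (SCF) [9] they estimate part of the state under structural restrictions, and they leave the general case open. The later design [10] concerns LTI systems of index one, and the finite-time versions of GPEBO in [11], [12] concern ODE models.

We obtain three results, all for analytic coefficients.

1. For systems with an underlying ODE (Assumption 1), which include both classes treated in [1], we give necessary and sufficient conditions for a convergent normal observer, linear or not (Proposition 1). No bound on the index, constant rank or excitation is assumed.
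2. For systems that admit the SCF, we give an explicit test for the existence of a smooth linear observer, together with an explicit design (Proposition 2).
3. We exhibit a periodic system with three states that has a smooth, exponentially convergent nonlinear observer and no linear one (Proposition 3).

We are not aware of an earlier necessary and sufficient condition for this problem that allows changes of rank.

Several of our tools are known. Recovering an initial condition from a Gramian is classical [13], and it is combined with GPEBO in [12]. Subsection III-A is a time-varying form of the shift-and-cut construction [14]. Lemma 2 is an elimination in the style of [15], carried out over meromorphic functions as in [16]. The causality estimate is modeled on integral input-to-state stability [17], and its use with convex duality is suggested by the Orlicz-space theory of [18]. The main new step is Lemma 6, which carries the estimate through the instants where the exact reconstruction formula has a pole.

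Section II states the main result. Section III develops two representations of the system, and Section IV proves the result. Section V treats the SCF, Section VI gives the example, and Section VII concludes. Standard facts from functional analysis are recalled in the Appendix.

**Notation.** We write $p=d/dt$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $M^\dagger$ for the Moore–Penrose inverse. The measure of a set $S$ is $|S|$. *Smooth* means $C^\infty$, and *analytic* means real analytic on a neighborhood of $[0,\infty)$. A *meromorphic* function is a quotient of analytic ones; unless it is zero, its zeros and poles form a locally finite set. We fix a smooth $\phi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to one near zero.

## II. Problem Formulation and Main Result

### A. The class of systems

Consider the system
$$E(t)\dot x=A(t)x+B(t)u+F(t)\theta,\qquad y=C(t)x, \tag{1}$$
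with known analytic matrices and an unknown constant vector $\theta$. The matrices $E$ and $A$ need not be square. Put $X:=\mathrm{col}(x,\theta)$ and $w:=\mathrm{col}(u,y)$. A *solution* is a smooth pair $(X,w)$ that satisfies (1) on $[0,\infty)$. We measure $w$ and want to estimate
$$z=L(t)X\in\mathbb R^{n_z},$$
where $L$ is analytic. The adaptive observer problem of [1] is the case $L=I$.

**Assumption 1** (underlying ODE). There are analytic matrices $A_0,B_0,C_0,K_0$ and linear differential operators $\mathcal D,\mathcal K$ with analytic coefficients such that a smooth pair $(X,w)$ is a solution if and only if, for some smooth $\zeta$,
$$\dot\zeta=A_0\zeta+B_0w,\qquad 0=C_0\zeta+\mathcal Dw,\qquad X=K_0\zeta+\mathcal Kw. \tag{2}$$

Nothing is required of the orders of $\mathcal D$ and $\mathcal K$ or of the ranks of their coefficients.

We say that (1) *admits the SCF* if analytic invertible transformations of the state and of the equations bring it to
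$$\dot x_a=A_ax_a+B_au+F_a\theta,\qquad N_b\dot x_b=x_b+B_bu+F_b\theta, \tag{3}$$
with $N_b(t)\in\mathbb R^{n_b\times n_b}$ strictly lower triangular. These are the analytically solvable systems of [9] and [1, Lemma 1].

**Lemma 1.** Assumption 1 holds in each of the following cases.

(a) The system admits the SCF.

(b) $E=\mathrm{diag}\{I,0\}$ and, in the corresponding partition $x=\mathrm{col}(x_a,x_b)$, the matrix $\mathcal A_b:=\mathrm{col}(A_{22},C_b)$ is injective for all $t$. This is the impulse observability condition [1, Assumption 1].

*Proof.* Take $\zeta=\mathrm{col}(x_a,\theta)$. In case (a) we have $(N_bp)^{n_b}=0$, so the second equation of (3) is equivalent to
$$x_b=-\sum_{k<n_b}(N_bp)^k[B_bu+F_b\theta].$$
The output equation is the constraint in (2).

In case (b) the algebraic and output equations read $\mathcal A_bx_b=M_1\zeta+M_2w$, with $M_1,M_2$ analytic. Multiplying by $\mathcal A_b^\dagger$ gives $x_b$, and hence the ODE for $\zeta$. Multiplying by $I-\mathcal A_b\mathcal A_b^\dagger$ gives the constraint. ∎

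### B. Main result

An *observer* is a finite-dimensional system
$$\dot\chi=\mathcal F(t,\chi,w),\qquad \hat z=\mathcal H(t,\chi,w), \tag{4}$$
with $\chi(0)$ chosen by the designer, whose state exists on $[0,\infty)$ along every solution. The maps $\mathcal F,\mathcal H$ are Borel. On every bounded set of $(t,\chi,w)$ they are bounded, and Lipschitz in $(\chi,w)$ uniformly in $t$. The observer is *linear* if these maps are affine in $(\chi,w)$, and *smooth* if they are smooth in all their arguments.

The observer is *convergent* if $\hat z(t)-z(t)\to0$ along every solution. It is *exponentially* convergent if each such error decays exponentially, and *finite-time* convergent if each is eventually zero.

We introduce two conditions on the system.

**C1** (integral causality). There is $T\ge0$ such that, for every $b>T$, some nondecreasing $\Psi:[0,\infty)\to[0,\infty)$ satisfies
$$|z(t)|\le\Psi(|w(t)|)+\int_0^t\Psi(|w(s)|)\,ds,\qquad 0\le t\le b, \tag{5}$$
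for all solutions that vanish on $[0,T]$.

**C2** (detectability). Every solution with $w\equiv0$ satisfies $z(t)\to0$.

**Proposition 1.** Consider the analytic system (1) under Assumption 1.

(i) A convergent observer exists if and only if C1 and C2 hold.

(ii) An exponentially convergent observer exists if and only if C1 holds and C2 holds with exponential decay.

(iii) Suppose C1 holds, and let $\varepsilon:[0,\infty)\to(0,\infty)$ be continuous. Then there are an observer and a time $t_1$ such that, along every solution,
$$|\hat z(t)-z(t)|\le|z^0(t)|+\varepsilon(t),\qquad t\ge t_1, \tag{6}$$
where $z^0$ is the signal $z$ of some solution with $w\equiv0$. The dimension of the observer does not depend on $\varepsilon$.

### C. Discussion

**D1** [*Relation with Proposition 1 of* [1]] In case (b) of Lemma 1, $z$ is a static function of $(\zeta,w)$, so C1 holds with a linear $\Psi$. The excitation assumption of [1], read as positivity of the parameter Gramian $\int\psi^\top\psi$, forces every solution with $w\equiv0$ to vanish. The two hypotheses of [1] therefore imply C1 and C2, and Lemma 5 below gives $\hat z=z$ in finite time. This special case needs only smooth coefficients (Remark 1).

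**D2** [*Meaning of C1*] The condition says that $z$ is controlled by the present value of $w$ and an integral of its past, with no derivatives. Since $\Psi$ depends on $b$, it implies neither stability nor uniformity in time. Section VI shows that $\Psi$ cannot always be taken affine.

**D3** [*Rate of convergence*] No observer distinguishes a solution with $w\equiv0$ from the zero solution. Hence $z^0$ is the difference of two errors of any observer, and the decay rate in (6) is the best possible up to the freely chosen $\varepsilon$.

**D4** [*Scope*] Convergence is required along all smooth solutions, with no prior bound on $w$ or its derivatives. The data are noise-free, and the observer gains need not be bounded as $t\to\infty$.

## III. Two Representations of the System

### A. Integration of the constraint

Moving the coefficients to the right of $p$, write $\mathcal Dw=\sum_{k=0}^\nu p^k[D_kw]$ with $\nu\ge1$, and define
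$$\xi_j:=\sum_{k=j}^\nu p^{k-j}[D_kw],\qquad 1\le j\le\nu. \tag{7}$$
The constraint in (2) gives
$$\dot\xi_1=-C_0\zeta-D_0w,\qquad \dot\xi_{j+1}=\xi_j-D_jw\quad(1\le j<\nu),\qquad \xi_\nu=D_\nu w.$$
Conversely, these equations imply (7), by downward induction on $j$, and then they imply the constraint. With $\xi:=\mathrm{col}(\zeta,\xi_1,\dots,\xi_\nu)\in\mathbb R^d$, the first two equations of (2) therefore become
$$\dot\xi=\mathbb A(t)\xi+\mathbb B(t)w,\qquad \mathbb C\xi=D_\nu(t)w, \tag{8}$$
with analytic matrices. We denote the transition matrix of $\mathbb A$ by $\Phi(t,s)$.

A *trajectory* is a smooth $\omega=\mathrm{col}(\xi,w)$ that satisfies (8) on $[0,\infty)$. Every trajectory defines a solution through (2), and every solution arises in this way. The value $z(t)$ depends linearly on $\omega$ and finitely many of its derivatives at $t$.

### B. Structure away from the singular times

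**Lemma 2.** There are a locally finite set $\Sigma\subset[0,\infty)$ and meromorphic matrices, with poles in $\Sigma$, such that on every interval disjoint from $\Sigma$ the smooth solutions of (8) are exactly
$$\xi=V\sigma,\qquad w=W\sigma+Gv,\qquad \dot\sigma=A_r\sigma+B_rv, \tag{9}$$
with $v$ an arbitrary smooth function. The matrices $V$ and $G$ are injective outside $\Sigma$.

*Proof.* We allow meromorphic coefficients in (8) and use induction on $\dim\xi$. All linear algebra is over the field of meromorphic functions. The set $\Sigma$ collects the poles and the rank drops of the finitely many matrices that occur.

Row operations reduce the constraint to $C_1\xi=D'w$ and $C_2\xi=0$, with $D'$ and $C_2$ of full row rank. If $C_2$ is void, take $V=I$, $W=(D')^\dagger C_1$ and $G$ a basis of $\ker D'$.

Otherwise let $V_1$ be a basis of $\ker C_2$, and put $\xi=V_1\xi'$. Multiplying the differential equation by the invertible matrix $\mathrm{col}(V_1^\dagger,C_2)$ gives
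$$\dot\xi'=V_1^\dagger[(\mathbb AV_1-\dot V_1)\xi'+\mathbb Bw],\qquad 0=C_2[(\mathbb AV_1-\dot V_1)\xi'+\mathbb Bw].$$
Together with $C_1V_1\xi'=D'w$, this is an equivalent system of the same form with $\dim\xi'<\dim\xi$. ∎

**Lemma 3.**

(a) Let $t_0>0$ lie outside $\Sigma$, and let $\omega$ be a trajectory with $\xi(t_0)=0$. For every small $\delta>0$ there is a trajectory that vanishes on $[0,t_0-\delta]$, equals $\omega$ on $[t_0,\infty)$, and is bounded on $[t_0-\delta,t_0]$ independently of $\delta$.

(b) If C1 holds, there is a meromorphic matrix $H$, with poles in $\Sigma$, such that every trajectory satisfies
$$z(t)=H(t)\omega(t)\qquad\text{whenever $t$ is not a pole of $H$.} \tag{10}$$

*Proof.* Let $I=[t_-,t_+]$ be disjoint from $\Sigma$. Let $\mathcal Sv$ be the value $\sigma(t_+)$ produced in (9) from $\sigma(t_-)=0$. The space $C_c^\infty(t_-,t_+)$ is dense in $L^1(I)$, so the two spaces have the same finite-dimensional image under $\mathcal S$. Fix a linear right inverse $\mathcal S^-$ from this image into $C_c^\infty(t_-,t_+)$, and put
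$$\tilde v:=v-\mathcal S^-\mathcal Sv.$$
Then $\mathcal S\tilde v=0$. The correction and each of its derivatives are $O(\|v\|_{L^1})$.

(a) Take $I=[t_0-\delta,t_0]$, let $(\sigma,v)$ represent $\omega$, and put $v_h:=\phi((t-t_0)/h)v$. For small $h$, the input $\tilde v_h$ vanishes near $t_-$ and equals $v$ near $t_0$. The state it produces from zero is $O(h)$ and vanishes at $t_0$, as $\sigma$ does. Hence it equals $\sigma$ near $t_0$, and the pieces join into a trajectory. For $h$ small enough this state is bounded by one and $|\tilde v_h|\le|v|+1$, which gives the bound.

(b) Substituting (9) into $z$ gives $z=H_\sigma\sigma+\sum_{k=0}^\kappa H_kv^{(k)}$, with meromorphic coefficients. Suppose $\kappa\ge1$ and $H_\kappa\not\equiv0$. Choose $t_0>T$ outside $\Sigma$ and a vector $e$ with $H_\kappa(t_0)e\ne0$. On a small interval $I\subset(T,\infty)$ centered at $t_0$, take
$$v_h:=h^{-1/2}(t-t_0)^\kappa\phi((t-t_0)/h)\,e.$$
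The input $\tilde v_h$ produces a trajectory supported in $I$. As $h\to0$ we have $w\to0$ uniformly and $|z(t_0)|\to\infty$, contradicting (5).

Thus $z=H_\sigma\sigma+H_0v$. Since $\sigma=V^\dagger\xi$ and $v=G^\dagger(w-W\sigma)$, we obtain (10) outside $\Sigma$. By continuity it holds at all points other than poles. ∎

## IV. Proof of the Main Result and Design of the Observer

### A. Necessity of the conditions

This subsection uses neither analyticity nor Assumption 1.

**Lemma 4.** For every convergent observer there are a solution $(X^\circ,w^\circ)$ and a time $T$ such that $|\hat z-z|\le1$ on $[T,\infty)$ along all solutions that agree with $(X^\circ,w^\circ)$ on $[0,T]$. For a finite-time observer, the bound one can be replaced by zero.

*Proof.* Suppose not, and start from any solution and $T_0=0$. Given the $j$th solution and $T_j$, choose the next solution to agree with it on $[0,T_j]$ and to violate the bound at some $t_j\ge T_j$. Put $T_{j+1}=t_j+1$.

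These solutions are eventually identical on each bounded interval, so they define a solution. By causality of (4), it violates the bound at every $t_j$. Since $t_j\to\infty$, this is a contradiction. ∎

*Proof of necessity in Proposition 1.* Condition C2 and its exponential version follow from D3.

For C1, take the solution and the time $T$ of Lemma 4, let $\chi^\circ$ be the corresponding observer state, and fix $b>T$. There is a nondecreasing function $\ell\ge1$ such that
$$|\mathcal F(t,\chi,w^\circ+w)-\mathcal F(t,\chi^\circ,w^\circ)|\le\ell(0)|\chi-\chi^\circ|+\ell(|w|)|w|$$
whenever $t\le b$ and $|\chi-\chi^\circ|\le1$, and the same inequality holds for $\mathcal H$.

Let $(X,w)$ be a solution that vanishes on $[0,T]$, let $t\in[T,b]$, and put
$$m:=\ell(|w(t)|)|w(t)|+\int_0^t\ell(|w|)|w|\,ds,\qquad \rho:=\tfrac12e^{-\ell(0)b}.$$
Drive the observer with $w^\circ+w$. If $m\le\rho$, Gronwall's inequality gives $|\chi-\chi^\circ|\le1/2$ on $[0,t]$. The two estimates at time $t$ then differ by at most $\ell(0)$. Both have error at most one, so $|z(t)|\le c:=2+\ell(0)$.

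If $m>\rho$, the same argument applies to the solution multiplied by $\rho/m$, because $\ell$ is nondecreasing. In all cases
$$|z(t)|\le c\,(1+m/\rho). \tag{11}$$
This gives (5) with $\Psi(r)=c+c\,r\ell(r)/\rho$. ∎

### B. GPEBO for the state $\xi$

Put $\psi(t):=\mathbb C\Phi(t,0)$ and $\Omega(t):=\int_0^t\psi^\top\psi\,ds$. These matrices do not depend on the data. By analyticity,
$$\ker\Omega(t)=\{\eta:\psi\eta\equiv0\}\qquad\text{for all }t>0,$$
so $\Omega^\dagger$ is smooth on $(0,\infty)$. Fix any $t_c>0$ and a smooth matrix $\Omega^\sharp$ on $[0,\infty)$ that equals $\Omega^\dagger$ for $t\ge t_c$. Define
$$\dot\varphi=\mathbb A\varphi+\mathbb Bw,\qquad \dot{\mathcal Y}=\psi^\top(D_\nu w-\mathbb C\varphi),\qquad \hat\xi=\varphi+\Phi(t,0)\Omega^\sharp\mathcal Y, \tag{12}$$
with $\mathcal Y(0)=0$ and any $\varphi(0)$. Write $\hat\omega:=\mathrm{col}(\hat\xi,w)$.

**Lemma 5.** For every trajectory $\omega$ there is a trajectory $\omega^0$, with $w^0\equiv0$, such that $\hat\omega=\omega-\omega^0$ on $[t_c,\infty)$.

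*Proof.* We have $\xi=\varphi+\Phi(t,0)\eta$ for a constant $\eta$. The constraint in (8) becomes the regression equation $D_\nu w-\mathbb C\varphi=\psi\eta$, so $\mathcal Y=\Omega\eta$.

Let $\eta^0$ be the orthogonal projection of $\eta$ onto $\ker\Omega(t_c)$. Then $\hat\xi=\xi-\Phi(t,0)\eta^0$ for $t\ge t_c$. Since $\psi\eta^0\equiv0$, the function $\omega^0:=\mathrm{col}(\Phi(t,0)\eta^0,0)$ is a trajectory. ∎

**Remark 1.** If the coefficients are only smooth, $\ker\Omega(t)$ is nonincreasing and therefore eventually constant. Lemma 5 then holds for every sufficiently large $t_c$.

### C. Estimation near a pole

Formula (10) cannot be implemented near a pole of $H$. The next lemma replaces it with an asymptotically exact formula that has bounded gains and uses a fixed number of additional integrators.

**Lemma 6.** Assume C1, and let $T<a<\tau<b$ with $[a,\tau)\cap\Sigma=\emptyset$. There exist

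- a matrix $N\in L^1(a,b)$ with $2dn_z$ rows,
- a nondecreasing, locally Lipschitz function $\Theta\ge0$, and
- a bounded Borel matrix $J$ on $(a,b]$,

with the following property. For a trajectory put $\mu(t):=\int_a^tNw\,ds$ and $R(t):=\int_a^t\Theta(|w|)\,ds$, and define
$$e_r(t):=\sup\big\{|z(t)-J(t)\,\mathrm{col}(\omega(t),\mu(t))|\;:\;|\xi(t)|+R(t)<r\big\},$$
the supremum being over all trajectories. Then, for every $r>0$, $e_r(\tau)=0$ and $e_r(t)\to0$ as $t\to\tau$.

*Proof.* It suffices to treat a scalar $z$ with at most $2d$ rows. The general case follows by stacking the matrices $N$, padding with zero rows, and adding the functions $\Theta$.

Replacing $\Psi(r)$ by $r+\int_0^{r+1}\Psi$, we may assume that $\Psi$ is convex and locally Lipschitz, with $\Psi(r)\ge r$. Below, a sequence $t_j\to\tau$ may take the value $\tau$.

*Step 1: a kernel representation.* Let $\mathfrak B_a$ be the space of trajectories with $\xi(a)=0$. Apply (5) to the trajectory of Lemma 3(a) with $t_0=a$, and let $\delta\to0$. For $\omega\in\mathfrak B_a$ and $a<t\le b$ this gives
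$$|z(t)|\le P_t(w(t),w|_{(a,t)}),\qquad P_t(w_0,g):=a\Psi(0)+\Psi(|w_0|)+\int_a^t\Psi(|g|).$$
By scaling, $z(t)=0$ when both arguments vanish, so $z(t)$ is a linear function of them. By Fact 1(a), it extends to a linear functional $\mathcal L_t\le P_t$ on $\mathbb R^{\dim w}\times L^\infty(a,t)$.

Put $c_0:=(b+1)\Psi(0)$. If $|g|\le1_S$ and $\lambda>0$, then
$$\lambda|\mathcal L_t(0,g)|\le c_0+|S|\Psi(\lambda).$$
Thus $\mathcal L_t(0,\cdot)$ is bounded, and its values on such $g$ tend to zero with $|S|$. It is therefore integration against an absolutely continuous measure. Hence, on $\mathfrak B_a$,
$$z(t)=q_tw(t)+\int_a^tk_tw\,ds, \tag{13}$$
with $k_t\in L^1$ and $|q_t|\le c_0+\Psi(1)$. We extend $k_t$ by zero to $(a,b)$.

The domination also gives $\int_S|k_t||g|\le c_0+\int_S\Psi(|g|)$. This holds first for bounded $g$, and then for measurable $g$ by monotone convergence. Apply it to $\lambda g$ and use $\Psi(\lambda r)\le\Psi(\lambda^2)+\Psi(r^2)$ to get
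$$\int_S|k_t||g|\le\frac{c_0+|S|\Psi(\lambda^2)+M(g)}{\lambda},\qquad M(g):=\int_a^b\Psi(|g|^2). \tag{14}$$
Consequently the products $|k_t||g|$ are uniformly integrable when $M(g)$ stays bounded.

In particular the $k_t$ are uniformly integrable, so Fact 1(b) applies to them. Let $\mathcal N$ be the set of weak $L^1$ limits of sequences $k_{t_j}$ with $t_j\to\tau$. Its elements vanish a.e. on $(\tau,b)$. They also satisfy (14), as is seen by testing against bounded functions and using monotone convergence.

*Step 2: the past acts through $\xi$.* Fix $t'\in(a,\tau)$, and suppose that $\omega\in\mathfrak B_a$ has $\xi(t')=0$. Subtract from $\omega$ the trajectory of Lemma 3(a) with $t_0=t'$. The difference lies in $\mathfrak B_a$, equals $\omega$ up to $t'-\delta$, and vanishes from $t'$ on. Applying (13) and letting $\delta\to0$, we obtain $\int_a^{t'}k_tw=0$ for all $t\in(t',b]$.

For each attainable value of $\xi(t')$ choose, linearly, an element of $\mathfrak B_a$ with that value. Its $w$-component has the form $U_{t'}(s)\xi(t')$, where $U_{t'}$ is smooth and has $d$ columns. By subtraction, every $\omega\in\mathfrak B_a$ satisfies
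$$\int_a^{t'}kw\,ds=\Big(\int_a^{t'}kU_{t'}\,ds\Big)\Big(\int_a^{t'}\Phi(t',s)\mathbb Bw\,ds\Big) \tag{15}$$
for $k=k_t$ with $t>t'$, and hence also for $k\in\mathcal N$.

*Step 3: a pairing of finite rank.* Call a sequence $(t_j,\omega_j)$ *admissible* if $t_j\to\tau$, $\omega_j\in\mathfrak B_a$, and $M(g_j)$ is bounded, where $g_j:=w_j1_{(a,t_j)}$. Such $g_j$ are bounded in $L^2$. Let $\mathcal G$ be the set of weak $L^2$ limits of admissible sequences.

The functional $M$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2$. It is thus weakly lower semicontinuous, and so it is finite on $\mathcal G$. Write $\langle k,g\rangle:=\int_a^bkg$, which is finite by (14) in all the cases below.

Let $k\in\mathcal N$ and $g\in\mathcal G$. We need three convergence statements.

- If $g_j\rightharpoonup g$ along an admissible sequence, then $\int kg_j\to\int kg$ over any subinterval. Use weak convergence on $\{|k|\le n\}$ and (14) on its complement, and let $n\to\infty$. In particular, (15) holds with $g$ in place of $w$.
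- If $k_{t_j}\rightharpoonup k$, then $\langle k_{t_j},g\rangle\to\langle k,g\rangle$. The argument is the same, with the sets $\{|g|\le n\}$.
- If both limits hold along one admissible sequence, then $\langle k_{t_j},g_j\rangle\to\langle k,g\rangle$. On $(a,t')$ both factors in (15) converge. On $(t',t_j)$ the integral is uniformly small, by (14), when $t'$ and $t_j$ are close to $\tau$.

Take finitely many $k^\alpha\in\mathcal N$ and $g^\beta\in\mathcal G$. By (15), the matrix $(\langle k^\alpha,g^\beta\rangle)$ is the limit, as $t'\uparrow\tau$, of matrices of rank at most $d$. So its rank is at most $d$.

Choose a nonsingular matrix $Q=\langle k^\circ,g^\circ\rangle$ of this type and of maximal size. Here $k^\circ$ stacks at most $d$ rows from $\mathcal N$, and $g^\circ$ collects as many columns from $\mathcal G$. Every bordering of $Q$ is singular, so
$$\langle k,g\rangle=\langle k,g^\circ\rangle Q^{-1}\langle k^\circ,g\rangle,\qquad k\in\mathcal N,\ g\in\mathcal G. \tag{16}$$
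If the pairing vanishes, $Q$ is void and the right side is zero.

The row $\Gamma(t):=\langle k_t,g^\circ\rangle Q^{-1}$ is bounded, by (14). Along every admissible sequence,
$$z_j(t_j)-q_{t_j}w_j(t_j)-\Gamma(t_j)\int_a^{t_j}k^\circ w_j\,ds\longrightarrow0. \tag{17}$$
Indeed, by (13) the left side equals
$$\langle k_{t_j},g_j\rangle-\langle k_{t_j},g^\circ\rangle Q^{-1}\langle k^\circ,g_j\rangle.$$
Every subsequence has a further subsequence along which both $k_{t_j}$ and $g_j$ converge weakly. Along it, the three statements above and (16) give the limit zero.

*Step 4: arbitrary trajectories.* Put
$$\Theta(r):=\Psi(4r^2),\qquad N:=\mathrm{col}(k^\circ,\Phi(a,\cdot)\mathbb B).$$
The identity
$$\xi(a)=\Phi(a,t)\xi(t)-\int_a^t\Phi(a,s)\mathbb Bw\,ds \tag{18}$$
expresses $\xi(a)$ linearly in $\xi(t)$ and $\mu(t)$, with bounded coefficients. Since $\Theta(|w|)\ge|w|^2$, it also bounds $\xi(a)$ when $|\xi(t)|+R(t)<r$.

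Choose, linearly in $\xi(a)$, a trajectory $\bar\omega$ with $\bar\xi(a)=\xi(a)$. On $[a,b]$ the signals $\bar w$ and $\bar z$ are $O(|\xi(a)|)$, and
$$\Psi(|w-\bar w|^2)\le\Theta(|w|)+\Theta(|\bar w|).$$
So if $t_j\to\tau$ and each $\omega_j$ satisfies $|\xi|+R<r$ at $t_j$, the sequence $(t_j,\omega_j-\bar\omega_j)$ is admissible.

Apply (17) to this sequence. The terms that involve $\bar\omega$ are linear in $\xi(a)$ with bounded coefficients, and we rewrite them by (18). This yields a bounded $J$, independent of $r$, with the stated limit.

*Step 5: measurability.* Let $\bar e_r$ be the upper semicontinuous envelope of $e_r$. It also vanishes at $\tau$ and tends to zero there. Consider the pairs $(t,J')$, with $t\in(a,b]$ and $\|J'\|\le\sup\|J\|$, such that
$$|z(t)-J'\,\mathrm{col}(\omega(t),\mu(t))|\le\bar e_r(t)$$
for every integer $r\ge1$ and every trajectory with $|\xi(t)|+R(t)<r$. This set is relatively closed, and its section at $t$ contains $J(t)$. By Fact 1(c) it has a Borel selection, which we take as $J$. ∎

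### D. The complete observer

*Proof of sufficiency in Proposition 1.* It is enough to prove (iii), since (i) and (ii) then follow with $\varepsilon(t)=e^{-t}$. By Lemma 5, $\hat\omega$ coincides for $t\ge t_c$ with a trajectory whose signal to be estimated is $z^*:=z-z^0$. We shall achieve $|\hat z-z^*|\le\varepsilon$.

If $H$ has finitely many poles, take $\hat z=\tilde H\hat\omega$, with $\tilde H$ smooth and equal to $H$ for large $t$. Then $\hat z=z^*$ for large $t$.

Otherwise let $\tau_1<\tau_2<\cdots$ be the poles beyond $\max\{T,t_c\}$. Choose
$$\max\{T,t_c\}<a_1<\tau_1<b_1<a_2<\tau_2<\cdots,\qquad [a_i,b_i]\cap\Sigma=\{\tau_i\},$$
and let $N_i,\Theta_i,J_i$ be given by Lemma 6. Put
$$\varepsilon_i:=\min_{[a_i,b_i]}\varepsilon,\qquad \delta_i:=\frac{\varepsilon_i}{4(1+\sup\|J_i\|)}.$$
Choose positive, nondecreasing, locally Lipschitz functions $\gamma_i$ and $\kappa_i$ so large that:

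- for every integer $n\ge1$,
$$\int_{a_i}^{b_i}\max\{0,\|N_i\|-\gamma_i(n-1)\}\,dt\le\frac{\delta_i}{n2^n};$$
- $|t-\tau_i|\le2/\kappa_i(r)$ implies $t\in(a_i,b_i)$ and $e_{r+1}(t)\le\varepsilon_i/2$, where $e_{r+1}$ refers to the $i$th interval.

The first choice is possible because $N_i\in L^1$, and the second by Lemma 6.

We add to (12) the states $\hat\mu\in\mathbb R^{2dn_z}$ and $\hat R\in\mathbb R$, which are zero until $a_1$. On $[a_i,b_i)$ they obey
$$\dot{\hat\mu}=\min\Big\{1,\frac{\gamma_i(|w|)}{\|N_i\|}\Big\}N_iw,\qquad \dot{\hat R}=\Theta_i(|w|), \tag{19}$$
and on $[b_i,a_{i+1})$ they obey
$$\dot{\hat\mu}=-\frac{|\hat\mu|^2\hat\mu}{2\delta_{i+1}^2(a_{i+1}-b_i)},\qquad \dot{\hat R}=0. \tag{20}$$

Under (20), $|\hat\mu|^{-2}$ increases by $\delta_{i+1}^{-2}$ unless $\hat\mu=0$. Thus $|\hat\mu(a_i)|\le\delta_i$ for all $i$. Splitting $[a_i,b_i]$ into the sets $\{n-1\le|w|<n\}$ shows that the saturation in (19) changes the integral by at most $\delta_i$. Therefore
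$$|\hat\mu-\mu|\le2\delta_i,\qquad \hat R\ge R\qquad\text{on }[a_i,b_i].$$

On $(a_i,b_i)$ we set
$$\beta:=\max\big\{0,\min\{1,\,2-|t-\tau_i|\,\kappa_i(|\hat\xi|+|\hat R|)\}\big\},$$
$$\hat z:=\beta J_i\,\mathrm{col}(\hat\omega,\hat\mu)+(1-\beta)H\hat\omega, \tag{21}$$
where the last term is zero when $\beta=1$. For the remaining $t\ge a_1$ we set $\hat z=H\hat\omega$, and for $t<a_1$ we set $\hat z=0$.

On a bounded set of observer states, $\beta=1$ in a fixed neighborhood of $\tau_i$. Only finitely many of the intervals meet a bounded time interval. So (12) and (19)–(21) satisfy the boundedness and Lipschitz requirements of (4), and their state exists for all time. The dimension is $2d(n_z+1)+1$.

Finally, $H\hat\omega=z^*$ away from the poles. Wherever $\beta>0$ we have
$$|J_i\,\mathrm{col}(\hat\omega,\hat\mu)-z^*|\le\varepsilon_i/2+2\delta_i\|J_i\|\le\varepsilon_i.$$
This proves (6) with $t_1=a_1$. ∎

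## V. An Explicit Test for the Standard Canonical Form

Suppose that (1) admits the SCF. By the proof of Lemma 1, $u$ and $\zeta(0)$ are free, and $\zeta$ is driven by $u$ alone. For some $\nu\ge1$,
$$y=C_0\zeta+\sum_{k=0}^\nu p^k[\bar D_ku],\qquad z=L_0\zeta+\sum_{i=0}^\nu Z_iu^{(i)},$$
with analytic matrices computed from (3).

Put $\xi_0:=y-C_0\zeta$. By (7) and Leibniz's rule, for $0\le j\le\nu$,
$$\xi_j=\sum_{i=0}^\nu\mathcal T_{ji}u^{(i)},\qquad \mathcal T_{ji}:=\sum_{k=i+j}^\nu\binom{k-j}{i}\bar D_k^{(k-j-i)}.$$
Define the block matrices
$$\mathcal T:=(\mathcal T_{ji})_{0\le j<\nu,\;1\le i\le\nu},\qquad \mathcal Z:=[Z_1\ \cdots\ Z_\nu].$$
Let $\Lambda$ be the meromorphic matrix that equals $\mathcal Z\mathcal T^\dagger$ wherever $\mathcal T$ has its maximal rank. We consider the condition
$$\operatorname{rank}\begin{bmatrix}\mathcal T(t)\\ \mathcal Z(t)\end{bmatrix}=\operatorname{rank}\mathcal T(t)\qquad\text{outside a locally finite set}, \tag{22}$$
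which is equivalent to $\Lambda\mathcal T=\mathcal Z$.

**Proposition 2.** Let the analytic system (1) admit the SCF.

(i) Conditions (22) and C2 are necessary for the existence of any convergent observer.

(ii) A smooth linear convergent observer exists if and only if (22) and C2 hold and $\Lambda$ has finitely many poles. One such observer is (12) with
$$\hat z=L_0\hat\zeta+Z_0u+\tilde\Lambda\,\mathrm{col}\big(\hat\xi_j-\mathcal T_{j0}u\big)_{0\le j<\nu},\qquad \hat\xi_0:=y-C_0\hat\zeta, \tag{23}$$
where $\tilde\Lambda$ is smooth and equals $\Lambda$ for large $t$.

(iii) A smooth finite-time observer, linear or not, exists if and only if (22) holds, $\Lambda$ has finitely many poles, and $w\equiv0$ implies $z\equiv0$. In that case (12), (23) is such an observer.

*Proof.* Write $\mathbf u:=\mathrm{col}(\dot u,\dots,u^{(\nu)})$.

(i) Proposition 1 gives C1 and C2, so (10) holds. At $t\notin\Sigma$ choose a trajectory with $\zeta(t)=0$, $u(t)=0$ and any $\mathbf u(t)\in\ker\mathcal T(t)$. Then $\omega(t)=0$, so $\mathcal Z(t)\mathbf u(t)=z(t)=0$. This is (22).

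*Sufficiency in (ii) and (iii).* We have $\mathrm{col}(\xi_j-\mathcal T_{j0}u)_{0\le j<\nu}=\mathcal T\mathbf u$ and $\Lambda\mathcal T=\mathcal Z$. By Lemma 5, (23) gives $\hat z=z-z^0$ as soon as $t\ge t_c$ and $\tilde\Lambda=\Lambda$.

*Necessity in (ii) and (iii).* We claim that there are $T$ and smooth matrices $q(t)$, $k(t,s)$ such that
$$z(t)=q(t)w(t)+\int_0^tk(t,s)w(s)\,ds,\qquad t\ge T, \tag{24}$$
for all solutions that vanish on $[0,T]$. Add $\lambda$ times such a solution to the solution of Lemma 4. For a linear observer the error at $t\ge T$ is affine in $\lambda$ and bounded, so it is constant. For a finite-time observer it is zero. In either case its derivative at $\lambda=0$ vanishes. The variational equation of (4) has smooth coefficients, and this gives (24).

Let $q_y$ and $k_y$ be the blocks that multiply $y$. Substitute $y=C_0\zeta+\xi_0$ in (24). Then integrate by parts $\nu$ times, using $\xi_j=\dot\xi_{j+1}+\bar D_ju$ for $j<\nu$ and $\xi_\nu=\bar D_\nu u$. We obtain
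$$z(t)=q_y(t)\xi_0(t)+\sum_{j=1}^{\nu-1}\big[(-\partial_s)^{j-1}k_y\big](t,t)\,\xi_j(t)+O\Big(\max_{[0,t]}(|u|+|\zeta|)\Big).$$

Fix $t>T$ and take $\zeta(0)=0$. Let $u$ be a polynomial that vanishes at $t$, with prescribed $\mathbf u(t)$, multiplied by $\phi((\cdot-t)/h)$. Letting $h\to0$ gives $\mathcal Z=\Lambda_1\mathcal T$ on $(T,\infty)$, where $\Lambda_1$ is the smooth matrix formed by the coefficients of the $\xi_j$ above.

By analyticity, (22) follows. Moreover, $\Lambda=\Lambda_1\mathcal T\mathcal T^\dagger$ outside a locally finite set, so $\Lambda$ is locally bounded on $(T,\infty)$. All its poles therefore lie in $[0,T]$, and they are finite in number.

Condition C2 was obtained in (i). In case (iii), D3 shows that $z$ is eventually zero when $w\equiv0$. This $z$ is analytic, so it vanishes identically. ∎

**Remark 2.** If $\mathcal T$ has constant rank for large $t$, as in the LTI case, then $\Lambda$ has finitely many poles. An observer of any kind then exists if and only if (22) and C2 hold, and it can be taken linear.

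**Remark 3.** For $z=\mathrm{col}(x_a,\theta)$ we have $\mathcal Z=0$, so C2 alone is necessary and sufficient, whatever the index. In particular, the requirement in [1, Proposition 3] that some output be independent of $x_b$ can be dropped.

## VI. An Example with No Linear Observer

Write $\mathsf s:=\sin t$ and $\mathsf c:=\cos t$, and consider the system in SCF
$$\begin{bmatrix}0&0&0\\ \mathsf s&0&0\\ 1&\mathsf s&0\end{bmatrix}\dot x=x-\begin{bmatrix}1\\0\\0\end{bmatrix}u+\begin{bmatrix}0\\0\\1\end{bmatrix}\theta,\qquad y=x_3. \tag{25}$$
Its solutions satisfy
$$x_1=u,\qquad x_2=\mathsf s\dot u,\qquad y+\theta=\mathsf s^2\ddot u+(1+\mathsf{sc})\dot u. \tag{26}$$
Here $\zeta=\theta$, $\bar D_2=\mathsf s^2$, $\bar D_1=1-3\mathsf{sc}$ and $\bar D_0=\cos2t$. Therefore
$$\xi_1=\mathsf s^2\dot u+(1-\mathsf{sc})u,\qquad \mathcal T=\begin{bmatrix}1+\mathsf{sc}&\mathsf s^2\\ \mathsf s^2&0\end{bmatrix}.$$
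The only trajectory with $w\equiv0$ is zero, so (12) gives $\hat\theta=\theta$ and $\hat\xi_1=\xi_1$ for $t\ge t_c$. Since $x_1$ and $x_3$ are measured, only $x_2$ remains to be estimated.

**Proposition 3.** Consider the system (25).

(i) The smooth observer formed by (12) and
$$\dot R=(y+\hat\theta)^4,\quad R(0)=0,\qquad \hat x_2=\frac{\mathsf s\,[\hat\xi_1-(1-\mathsf{sc})u]}{\mathsf s^2+\delta},\quad \delta:=\frac{e^{-4t}}{1+R^2},$$
satisfies $\hat x_2-x_2=O(e^{-t})$ along every solution.

(ii) There is no convergent linear observer for $x_2$, even with Borel, locally bounded coefficients.

(iii) If the equation $\dot x_1=x_4$ is appended, there is no convergent observer for $x_4$.

*Proof.* (i) Let $\mathcal V:=\mathsf s^2\dot u^4$. By (26) and Young's inequality,
$$\dot{\mathcal V}=4\dot u^3(y+\theta)-(4+2\mathsf{sc})\dot u^4\le4\dot u^3(y+\theta)-3\dot u^4\le(y+\theta)^4.$$
Hence $\mathcal V\le\mathcal V(t_c)+R$ for $t\ge t_c$. For these $t$ we have $\hat x_2=\mathsf s^2x_2/(\mathsf s^2+\delta)$. Using $|x_2|=|\mathsf s|^{1/2}\mathcal V^{1/4}$ and $|\mathsf s|^{1/2}\delta^{3/4}\le\mathsf s^2+\delta$, we get
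$$|\hat x_2-x_2|=\frac{\delta|x_2|}{\mathsf s^2+\delta}\le(\delta\mathcal V)^{1/4}\le(1+\mathcal V(t_c))^{1/4}e^{-t}.$$

For (ii) and (iii) we use one family of solutions. Given $T$, take a multiple $\tau>T$ of $2\pi$ and $b=\tau+1$. For small $h>0$ put $t_h:=\tau+h$, $\varrho:=\sin h$, $\theta=0$ and
$$u(t):=\varrho^2\phi_h\Big(\frac{t-t_h}{\varrho^2}\Big),\qquad \phi_h(r):=\Big(r-\tfrac12(1+\sin h\cos h)r^2\Big)\phi(r).$$
By (26), $w(t_h)=0$, $\dot u(t_h)=1$ and $x_2(t_h)=\varrho$. The support of $w$ has length at most $2\varrho^2$, and $|\mathsf s|\le2\varrho$ on it. So $|w|\le c_1$, with $c_1$ independent of $h$.

(ii) For a linear observer, the function $\ell$ in the derivation of (11) can be taken constant. By homogeneity, (11) then gives
$$|x_2(t)|\le c_2\Big(|w(t)|+\int_0^t|w|\Big),\qquad t\le b.$$
At $t=t_h$ this implies $\varrho\le2c_1c_2\varrho^2$, which fails for small $h$.

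(iii) Apply (5), with $z=x_4=\dot u$, to $\lambda$ times the same solution:
$$\lambda\le(1+b)\Psi(0)+2\varrho^2\Psi(c_1\lambda).$$
Letting $h\to0$ and then $\lambda\to\infty$ shows that C1 fails. ∎

**Remark 4.** For $x_2$ we have $\mathcal Z=[\mathsf s\ \ 0]$, and for $x_4$ we have $\mathcal Z=[1\ \ 0]$. In both cases C2 holds and the rank equality in (22) is true at *every* $t$, yet only $x_2$ can be observed. The pointwise rank test that settles the LTI case therefore does not settle the LTV case.

## VII. Concluding Remarks and Future Research

For analytic descriptor systems with an underlying ODE, integral causality and detectability are necessary and sufficient for a convergent observer of the form (4). For the SCF, smooth linear observers are characterized by detectability and an explicit test on $\mathcal T$ and $\mathcal Z$. When rank changes recur indefinitely, nonlinear observers can be strictly more capable than linear ones.

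Three questions remain open. When there are infinitely many poles, C1 is an inequality to be verified, and the gains of Lemma 6 come from a compactness argument; we have no finite algebraic procedure for either. Sufficiency has been proved only under Assumption 1. Finally, the effect of measurement noise has not been studied.

## Appendix: Background Material

The following standard results can be found in [19], [20].

**Fact 1.**

(a) (Hahn–Banach.) Let $P$ be a real-valued convex function on a real vector space. A linear functional on a subspace that is dominated there by $P$ has a linear extension dominated by $P$ on the whole space.

(b) (Dunford–Pettis.) A bounded, uniformly integrable sequence in $L^1(a,b)$ has a weakly convergent subsequence.

(c) (Measurable selection.) Let $I$ be an interval and $K$ a compact subset of a Euclidean space. If a relatively closed subset of $I\times K$ has a nonempty section at every $t\in I$, then it contains the graph of a Borel map $I\to K$.
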